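# Optimal Path Length on Adaptive Grids: From $\sqrt K$ to $\sqrt{\log K}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid-based planners for goal-conditioned reinforcement learning (RL) replace a continuous path in a $K$-dimensional goal space by a sequence of neighboring subgoals. Yoon et al. (2024) bound the resulting increase in length by a factor $\sqrt K$ when the grid interval is at most the clearance of the path. Under the same condition, we reduce this factor to $1.021\sqrt{1+\frac14\ln K}$. Our bound is within 2.1% of optimal in every dimension, and its leading constant is exact: the worst-case factor is $\sqrt{\ln K}/(2\sqrt2\ln2)+O(1)$. We also obtain the exact leading constant for intervals up to twice the clearance, and show that a clearance of $\Theta(\log K)$ intervals is necessary and sufficient to match the obstacle-free factor. An adaptive refinement rule attains these bounds without knowing the clearance.

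## 1. Introduction

Long-horizon navigation and manipulation tasks are often solved by planning a sequence of subgoals on a graph. Breadth-first Exploration on Adaptive Grid (BEAG; Yoon et al., 2024) takes this graph to be a grid with diagonal edges, refined when planning fails. The quality of such a planner depends on how much longer grid paths are than continuous ones.

The main theorem of Yoon et al. (2024, Theorem 5.4) considers a path of length $l$ and clearance $\epsilon$ in $\mathbb R^K$, and a grid refined from interval $\delta_0$ to $\delta\le\epsilon$. It asserts that a grid path within distance $\epsilon$ of the given path has length at most

$$(\lceil l/\delta_0\rceil+1)\,\delta_0\sqrt K. \tag{1}$$

This charges a full cell diagonal for every step. However, a path cannot move quickly in many coordinates at once, and the moves of slow coordinates can be rescheduled to share an edge. We exploit this freedom optimally.

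This paper makes three contributions:

- We replace $\sqrt K$ by a factor of order $\sqrt{\log K}$, with the same edges, the same neighborhood of the path, and the same condition $\delta\le\epsilon$. We also extend the guarantee to every $\delta<2\epsilon$.
- We prove a lower bound with the same leading constant for $\epsilon\le\delta<2\epsilon$, and determine the order of the clearance at which obstacles cease to affect the worst-case factor.
- We show that refining only around unreachable nodes cannot beat order $\sqrt K$, whereas refining along planned paths attains our bounds.

## 2. Related works

**Path length on grids** In the plane, the tight factor for 8-neighbor grids is about $1.082$, both with blocked cells (Bailey et al., 2021) and with weighted cells (Bose et al., 2024). Nash et al. (2010) obtain the figure $1.128$ for 26-neighbor grids in three dimensions. These are the values $\gamma_2,\gamma_3$ of the obstacle-free constant defined below, and we claim no improvement on them. For general $K$ with obstacles and $\delta$ comparable to $\epsilon$, we know of no earlier bound of smaller order than (1).

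Deterministic roadmaps achieve factors arbitrarily close to one on a different graph (Tsao et al., 2020; Panasoff & Solovey, 2025). On a cubic lattice, their guarantee requires an interval below $2\epsilon/\sqrt K$ and edges spanning many cells.

**Replenishment and discrepancy** Grouping coordinate moves resembles grouping orders in joint replenishment. Our constant $1/(\sqrt2\ln2)$ is that of the power-of-two policies of Roundy (1985), and we borrow the random choice of their base period from Teo & Bertsimas (2001). That guarantee concerns constant demand rates, whereas our moves have arbitrary time windows. Cheung et al. (2016) treat time-varying demand, comparing with an optimal schedule rather than a Euclidean length.

For large clearance we use binary splitting in the style of van der Corput, together with the discrepancy lower bound of Schmidt (1972). Chun et al. (2009) earlier applied Schmidt's theorem to digital rays.

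## 3. Preliminaries

**Problem formulation** The goal space is a bounded box in $\mathbb R^K$, and $\mathcal F$ is its unknown subset of reachable goals. For a rectifiable path $f$, let

$$C(f,\epsilon)=\bigcup_t\{x:\|x-f(t)\|_\infty\le\epsilon\}.$$

Following Yoon et al. (2024), we call $f$ an *$\epsilon$-path* if $C(f,\epsilon)\subseteq\mathcal F$. All lengths are Euclidean. We assume that an attempt to traverse a segment succeeds exactly when the segment lies in $\mathcal F$.

**Grid paths** The *$\delta$-grid* has nodes $\delta\mathbb Z^K$ and edges between nodes at $\ell_\infty$ distance $\delta$. A *$\delta$-grid path* from $s$ to $g$ consists of a walk in this grid and two links joining its ends to $s$ and $g$. Each link has $\ell_\infty$ length at most $\delta$.

**Limitation of previous refinement** Bound (1) is derived from a lemma about a uniform grid (Yoon et al., 2024, Lemma B.1). The conclusion needs the fine grid to be present along $f$, which refinement near obstacles does not ensure.

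To see this, take $K\ge2$ and $\delta_0=1$. Place walls on the hyperplanes $x_1=0,4,\dots,4N$, each with the hole $\{|x_i-\frac12|\le\frac14\text{ for all }i\ge2\}$. The segment through the hole centers with $-2\le x_1\le4N+2$ is a $\frac14$-path. Refinement around unreachable nodes adds nodes only within distance $1$ of a wall. Hence every feasible graph path visits an original node midway between each pair of consecutive walls.

Such a node lies outside $C(f,\frac14)$ and is at distance at least $\sqrt{K-1}/4$ from every hole. As $N\to\infty$, the length ratio is therefore at least $\sqrt{K-1}/8$, however long this refinement continues.

## 4. Proposed method: path-guided refinement

We keep the coarse-to-fine order of BEAG but insert nodes along planned paths. The search within each round is standard lazy shortest-path search (Bohlin & Kavraki, 2000; Dellin & Srinivasa, 2016). Pseudo-code is in Appendix A.

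**Planning on an implicit grid** Round $j=0,1,\dots$ uses $\delta=2^{-j}\delta_0$. The planner computes a shortest $\delta$-grid path in the box that avoids all segments known to be blocked.

**Refining along the plan** The planned path is added to the adaptive graph and attempted. If a segment fails, it is marked as blocked and the planner replans. The round ends when a path succeeds or none remains. Neither $f$ nor $\epsilon$ is an input.

## 5. Theoretical analysis of path-guided refinement

We first define the constants in our bounds and the quantity against which optimality is measured.

**Definition 5.1.** Let $a_i=\sqrt i-\sqrt{i-1}$, and set

$$\gamma_K=\Big(\sum_{i=1}^Ka_i^2\Big)^{1/2},\qquad \kappa=\frac1{\sqrt2\ln2}=1.0201\ldots$$

We have $a_i^2\ge1/(4i)$. For $i\ge2$, Cauchy–Schwarz gives $a_i^2\le\int_{i-1}^i\frac{dx}{4x}$. Thus

$$\tfrac14\ln K\le\gamma_K^2\le1+\tfrac14\ln K. \tag{2}$$

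**Definition 5.2.** The *worst-case stretch* $\sigma_K(\rho)$ is the infimum of all $A$ for which there is a constant $B$ with the following property: for every rectifiable $f$ in $\mathbb R^K$, of any length $l$, some $1$-grid path in $C(f,\rho)$ joins the endpoints of $f$ and has length at most $Al+B$.

By scaling, $\rho$ represents $\epsilon/\delta$. Bound (1) corresponds to $\sigma_K(1)\le\sqrt K$. Our results follow, with proofs in Appendix B.

**Theorem 5.3.** *Let $f$ be an $\epsilon$-path of length $l$ from $s$ to $g$. Let $\delta<2\epsilon$ and $w=\min\{1,\,2\epsilon/\delta-1\}$.*

*(i) Some $\delta$-grid path from $s$ to $g$ lies in $C(f,\epsilon)$ and has length at most*

$$\frac{\kappa\gamma_K}{w}\,l+2\delta\sqrt K.$$

*In particular, for $\delta\le\epsilon$ its length is at most $1.021\sqrt{1+\frac14\ln K}\;l+2\delta\sqrt K$.*

*(ii) If $\epsilon\ge(8\log_2K+35)\delta$, there is such a path of length at most $\gamma_Kl+B_K\delta$, where $B_K$ depends only on $K$.*

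*(iii) A round of path-guided refinement with interval $\delta$ terminates and reports a path in $\mathcal F$ satisfying the same length bounds.*

**Theorem 5.4.** *Let $K\ge2$.*

*(i) For every $\rho>0$, we have $\sigma_K(\rho)\ge\gamma_K$. Hence $\gamma_K\le\sigma_K(\rho)\le\kappa\gamma_K$ for all $\rho\ge1$.*

*(ii) For each fixed $\rho\in(\frac12,1]$,*

$$\sigma_K(\rho)=\frac{\sqrt{\ln K}}{2\sqrt2\,(2\rho-1)\ln2}+O_\rho(1).$$

*(iii) We have $\sigma_K(\rho)=\gamma_K$ for $\rho\ge8\log_2K+35$, and $\sigma_K(\rho)>\gamma_K$ for $\rho<c\ln K$, where $c>0$ is an absolute constant. For $\rho<\frac12$, the stretch is infinite.*

The lower bounds apply to every planner on the $\delta$-grid, since one may take $\mathcal F=C(f,\epsilon)$. Part (ii) gives $\sigma_K(1)/\gamma_K\to\kappa$, so the constant $\kappa$ in Theorem 5.3 cannot be reduced.

The upper bound also holds on grids that are fine only where the clearance is small.

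**Corollary 5.5.** *Let $f$, of length $l$, be a concatenation of arcs $f^1,\dots,f^m$, some of which may be single points. Suppose $f^j$ is a $\delta_j$-path and consecutive $\delta_j$ differ by a factor of two. If a graph contains all $\delta_j$-grid edges lying in $C(f^j,\delta_j)$ for every $j$, then a walk in this graph and two end links join the endpoints of $f$ within $\mathcal F$, with total length at most*

$$\kappa\gamma_Kl+2\sqrt K\sum_j\delta_j.$$

## 6. Comparative results

Table 1 evaluates the coefficient of $l$ for $\delta\le\epsilon$.

Table 1: **Stretch bounds**, rounded to three decimals.

| $K$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Yoon et al. (2024): $\sqrt K$ | 1.414 | 1.732 | 3.162 | 10.000 |
| Theorem 5.3(i): $\kappa\gamma_K$ | 1.104 | 1.151 | 1.280 | 1.495 |
| Lower bound: $\gamma_K$ | 1.082 | 1.128 | 1.254 | 1.466 |

The improvement survives the additive terms, because (1) is at least $\sqrt K(l+\delta_0)$. For $K\ge2$, our bound is smaller for every $l>0$ once $\delta\le\delta_0/2$. When $\delta=\delta_0$, it is smaller for every $l\ge5\delta_0$.

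## 7. Conclusion

We have shown that the stretch of a diagonal grid at the resolution of the clearance grows as $\sqrt{\log K}$, and have determined its leading constant. Refinement along planned paths attains this stretch. A further $\log_2\log K+O(1)$ halvings of the interval are necessary and sufficient to reach the obstacle-free value.

**Limitation** The analysis concerns Euclidean length and reliable attempts, and does not model policy learning or stochastic failures. Planning may still take time exponential in $K$. For general fixed $K$, we determine $\sigma_K(1)$ only within the factor $\kappa$.

## A. Pseudo Algorithm

**Algorithm 1** Path-guided refinement

```
Input: start s, goal g, initial interval δ0
H ← empty graph
for j = 0, 1, 2, ... do
  δ ← δ0 / 2^j;  blocked set Z ← ∅
  while some δ-grid path from s to g in the box avoids Z do
    P ← a shortest such path
    add P to H and attempt its segments in order
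    if a segment fails then add it to Z
    else report P and end this round
  end while
end for
```

## B. Proofs of Theorems

We scale to $\delta=1$ and write $\gamma=\gamma_K$ and $x_+=\max\{x,0\}$.

Both upper bounds construct a piecewise constant function $z(t)\in\mathbb Z^K$ with finitely many *moves*, each changing one coordinate by $\pm1$. Moves occur only at designated times, called *slots*, and each coordinate moves at most once per slot. Every slot has a *price* $p\ge0$, which is also the price of each move made there. We say that $z$ *$\rho$-tracks* $f$ if both one-sided values of $z$ at every time $t$ are within $\ell_\infty$ distance $\rho$ of $f(t)$.

**Lemma B.1.** *Let $\psi(p)=\sum_{i=1}^K(a_i-p)_+$, so that $\int_0^\infty\psi=\gamma^2/2$. If $z$ $\rho$-tracks $f$, its successive values form a walk in $C(f,\rho)$ of length at most*

$$\sum_{\text{slots}}\psi(p)+\sum_{\text{moves}}p.$$

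**Proof of Lemma B.1**

An edge taken at time $t$ has both ends in the cube of radius $\rho$ about $f(t)$, so it lies in that cube. If it consists of $n$ moves, its length is $\sqrt n=\sum_{i\le n}a_i\le\psi(p)+np$. Sum over the slots. □

**Lemma B.2.** *Let $\rho\in(\frac12,1]$ and $w=2\rho-1$. For every path $f$ of length $l$, the set $C(f,\rho)$ contains a grid walk of length at most $\kappa\gamma l/w$. Its ends are obtained from the ends of $f$ by rounding each coordinate up or down by at most $\rho$.*

**Proof of Lemma B.2**

*Step 1: time windows.* Parametrize $f$ by arc length on $[0,l]$. For $m\in\mathbb Z$, call $I_m=[m-1+\rho,\ m+1-\rho]$ a *core*. The open gap between $I_m$ and $I_{m+1}$ has length $w$, and each of its points is within $\rho$ of both $m$ and $m+1$.

A *crossing* of coordinate $i$ is an open time interval during which $f_i$ stays in a gap and passes from one end of the gap to the other. Crossings of one coordinate are disjoint and last at least $w$, so there are finitely many. On a crossing of duration $T$, Cauchy–Schwarz gives $\int(f_i')^2\ge w^2/T$. Summing over all coordinates,

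$$\sum_{\text{crossings}}\frac1T\le\frac l{w^2}. \tag{3}$$

Choose any time in each crossing. Start $z_i$ at the index of the first core visited by $f_i$, or at $\lfloor f_i(0)\rfloor$ if there is none. At each chosen time, move $z_i$ to the index of the core where that crossing ends.

When $f_i(t)\in I_m$, we have $z_i(t)=m$. When $f_i(t)$ lies between $I_m$ and $I_{m+1}$, both one-sided values of $z_i$ belong to $\{m,m+1\}$. Thus $z$ $\rho$-tracks $f$ and has the stated endpoints, whichever times are chosen.

*Step 2: random slots.* Let $U$ be uniform on $[0,1)$ and put $y_j=2^{-j-U}$ for $j\in\mathbb Z$. Substituting $y=2^{-u}$ shows that, for measurable $\Phi\ge0$,

$$\mathbb E\sum_jy_j\Phi(y_j)=\frac1{\ln2}\int_0^\infty\Phi(y)\,dy. \tag{4}$$

Construct nested arithmetic progressions $\Lambda_{j-1}\supset\Lambda_j$ in $\mathbb R$, with $\Lambda_j$ of spacing $1/y_j$. Give $\Lambda_0$ a uniform shift. Obtain the finer progressions by bisection, and each coarser one by keeping one of the two alternating halves according to a fair coin. Given $U$, every $\Lambda_j$ has a uniform shift.

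The slots of level $j$ are the points of $\Lambda_{j-1}\setminus\Lambda_j$ in $[0,l]$. Given $U$, their expected number is $ly_j$. Assign them the price $\beta y_j$, where $\beta=\sqrt2\gamma w$. By (4),

$$\mathbb E\sum_{\text{slots}}\psi(p)=\frac{\gamma^2l}{2\beta\ln2}. \tag{5}$$

*Step 3: choosing the moves.* For a crossing of duration $T$, let $J$ be the least $j$ for which $\Lambda_j$ misses it. We have $\Pr(J\le j\mid U)=(1-Ty_j)_+$, so $J$ is almost surely finite. The crossing contains a slot of level $J$, and we make its move there. Since $y_J=\frac12\sum_{j\ge J}y_j$, identity (4) gives

$$\mathbb E\,y_J=\frac1{2\ln2}\int_0^\infty(1-Ty)_+\,dy=\frac1{4T\ln2}.$$

By Lemma B.1, (3) and (5), the expected length of the walk is at most

$$\frac{\gamma^2l}{2\beta\ln2}+\frac{\beta l}{4w^2\ln2}=\frac{\kappa\gamma l}{w}.$$

Some outcome satisfies this bound. □

**Lemma B.3.** *Given a bounded time interval and thresholds $0<h_1<\dots<h_M$, there is a finite random set of slots with these properties:*

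*(a) The expected counting measure of the (time, price) pairs is Lebesgue measure on the product of the time interval and $[0,h_M)$.*

*(b) For every subinterval $I$ and every $j$, the number of slots in $I$ with price below $h_j$ differs from $h_j|I|$ by at most $\lceil\log_2M\rceil+1$.*

**Proof of Lemma B.3**

Put $h_0=0$. Arrange the bands $[h_{j-1},h_j)$ in order as the leaves of a binary tree of depth $\lceil\log_2M\rceil$. Each node represents the union of the bands below it. Give the root the points in the time interval of a uniformly shifted progression of spacing $1/h_M$.

Consider a node whose left child occupies a fraction $\alpha$ of its price range. It draws a fresh uniform $V\in[0,1)$ and numbers its points in time order. It sends the $k$-th point left if $\lfloor k\alpha+V\rfloor>\lfloor(k-1)\alpha+V\rfloor$, and right otherwise. A leaf assigns uniform prices in its band. Conditional on reaching a node, each point goes left with probability $\alpha$. Its final price is therefore uniform on $[0,h_M)$, which proves (a).

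Fix $I$ and $h_j$. For a node $\nu$, let $N_\nu$ count its points in $I$, let $C_\nu$ count those of them priced below $h_j$, and let $q_\nu$ be the fraction of its range below $h_j$. Put $e_\nu=C_\nu-q_\nu N_\nu$. For its left and right children $\nu',\nu''$,

$$e_\nu=e_{\nu'}+e_{\nu''}+(q_{\nu'}-q_{\nu''})(N_{\nu'}-\alpha N_\nu).$$

The points in $I$ are consecutive, so telescoping the floors gives $|N_{\nu'}-\alpha N_\nu|\le1$. Moreover, $e_\nu=0$ whenever $q_\nu\in\{0,1\}$. This holds at every leaf and for at least one child of every internal node. Hence $|e_{\rm root}|\le\lceil\log_2M\rceil$. Since $N_{\rm root}$ is within $1$ of $h_M|I|$, (b) follows. □

**Lemma B.4.** *Let $\rho\ge8\log_2K+35$. For every path $f$ of length $l$, the set $C(f,\rho)$ contains a grid walk of length at most $\gamma l+O_K(1)$ whose ends are within $\ell_\infty$ distance $1$ of the ends of $f$.*

**Proof of Lemma B.4**

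Set $\Delta=\lceil\log_2(66K^2)\rceil+1$ and $D=2\Delta+1$. Traverse $f$ at speed $\gamma$ and keep it constant after time $l/\gamma$. Its energy $\int\|f'\|_2^2$ is then $\gamma l$. We straighten each coordinate and use the energy saved to pay for rounding.

*Step 1: straightening.* Define *breakpoints* for each coordinate $i$, starting with time $0$. After a breakpoint $b$, the next one is the first time $t$, if any, at which the maximum deviation of $f_i$ from its chord over $[b,t]$ equals $D$. This deviation is continuous in $t$ and at most $2\gamma(t-b)$. Hence consecutive breakpoints of a coordinate are at least $D/(2\gamma)$ apart.

We can therefore choose $\tau\in[l/\gamma,\ l/\gamma+1]$ whose distance from all breakpoints is at least a positive constant depending only on $K$. The breakpoints of each coordinate divide $[0,\tau]$ into *pieces*. Replace the coordinate by its chord on each piece. This gives a polygonal path $\bar f$ with $\|\bar f(t)-f(t)\|_\infty\le D$.

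Let $Q=\sum1/T$, summed over the durations of all pieces of all coordinates. The $K$ final pieces contribute $O_K(1)$. On any other piece, $e=f_i-\bar f_i$ vanishes at both ends and reaches absolute value $D$. Consequently

$$\int(f_i')^2-\int(\bar f_i')^2=\int(e')^2\ge\frac{4D^2}T.$$

Summing gives

$$\int_0^\tau\|\bar f'\|_2^2\le\gamma l-4D^2Q+O_K(1). \tag{6}$$

*Step 2: epochs.* List the breakpoints in $(0,\tau)$ of all coordinates in time order, with multiplicity. Form consecutive groups of size $G=16K^2$, ignoring an incomplete last group. In each group, place a *cut* at the midpoint of a largest gap between consecutive members. The cuts divide $[0,\tau]$ into *epochs* and divide the pieces into *fragments*. An epoch contains at most $2G+K\le33K^2$ fragments. We claim that

$$\sum_{\text{fragments}}\frac1T\le2Q. \tag{7}$$

A group spanning time $L$ contains both endpoints of at least $G-K\ge G/2$ pieces, whose total duration is at most $KL$. In particular, $L>0$. By Cauchy–Schwarz, these pieces contribute at least $G^2/(4KL)=4KG/L$ to $Q$. Different groups use different pieces.

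The cut of this group borders $2K$ fragments, each of duration at least $L/(2G)$. They contribute at most $4KG/L$ to the left side of (7). Thus all fragments bordering cuts contribute at most $Q$. The remaining fragments are whole pieces, which proves (7).

*Step 3: integer endpoints.* At each fragment endpoint of coordinate $i$, replace $\bar f_i$ by $\lfloor\bar f_i+U\rfloor$, using a common uniform $U\in[0,1)$. Interpolate linearly to obtain $\hat f$, with $\|\hat f(t)-\bar f(t)\|_\infty\le1$.

An increment $r$ over a fragment becomes $\lfloor r\rfloor$ or $\lceil r\rceil$, with mean $r$. Its absolute value $R$ therefore satisfies $\mathbb ER^2\le r^2+\frac14$. By (6) and (7), we can fix $U$ so that

$$\sum_{\text{fragments}}\frac{R^2}T\le\gamma l-4D^2Q+\frac Q2+O_K(1). \tag{8}$$

*Step 4: choosing the moves.* In each epoch, apply Lemma B.3 to the positive numbers among $(R\pm\Delta)/T$, over all its fragments. There are at most $66K^2$ thresholds, so the error in (b) is at most $\Delta$.

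Fix a fragment. Let $S^-$ and $S^+$ be the sets of slots in its time interval priced below $(R-\Delta)/T$ and $(R+\Delta)/T$, respectively. Then

$$R-2\Delta\le|S^-|\le R\le|S^+|\le R+2\Delta.$$

Choose $S^-\subseteq S\subseteq S^+$ with $|S|=R$. Starting from $z(0)=\hat f(0)$, move the fragment's coordinate at the slots of $S$, in the direction of its increment. Almost surely no slot is a fragment endpoint, so $z_i=\hat f_i$ at all fragment endpoints of coordinate $i$.

By (b), the number of moves in the first fraction $\theta$ of the fragment is within $2\Delta$ of $\theta R$. Hence $z$ tracks $f$ within

$$D+1+2\Delta=4\Delta+2\le8\log_2K+35.$$

*Step 5: length.* Put $v=R/T$. The set $S^+\setminus S^-$ has at most $4\Delta$ slots, each with $|p-v|\le\Delta/T$. Therefore

$$\sum_Sp=Rv-\sum_S(v-p)\le Rv-\sum_{S^+}(v-p)_++\frac{4\Delta^2}T.$$

By (a), the last sum has expectation $Tv^2/2$. The expected total price of the fragment's moves is thus at most $R^2/(2T)+4\Delta^2/T$.

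Also by (a), $\mathbb E\sum_{\text{slots}}\psi(p)\le\tau\gamma^2/2\le\gamma l/2+\gamma^2/2$. Lemma B.1, (7) and (8) now bound the expected length by

$$\gamma l+\big(8\Delta^2+\tfrac14-2D^2\big)Q+O_K(1).$$

The coefficient of $Q$ is negative, so some outcome has the required length. □

**Proof of Theorem 5.3**

For (i), apply Lemma B.2 with $\rho=\min\{1,\epsilon/\delta\}$. For (ii), apply Lemma B.4 with $\rho=\epsilon/\delta$. In both cases, after rescaling, each end link lies in $C(f,\epsilon)$ and has length at most $\delta\sqrt K$.

For (iii), a round has finitely many available segments, and every failed iteration blocks a new one. Segments in $\mathcal F$ are never blocked, so the paths from (i) and, when applicable, (ii) remain available. The round therefore ends with a successful path no longer than these. □

**Lemma B.5.** *Assign each pair $s<t$ from a block of $m$ consecutive integers to an integer $k\in(s,t]$. If $k$ receives $n_k$ pairs, then*

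$$\sum_k\sqrt{n_k}\ge\frac m2\log_2m.$$

**Proof of Lemma B.5**

We use the known inequality $H(p)\le2\sqrt{p(1-p)}$ for the binary entropy in bits, and include a proof. With $p=(1+x)/2$,

$$1-H(p)=\sum_{k\ge1}c_kx^{2k},\qquad 1-2\sqrt{p(1-p)}=\sum_{k\ge1}b_kx^{2k},$$

where $c_k=\frac1{2k(2k-1)\ln2}$ and $b_k=\frac1{(2k-1)4^k}\binom{2k}k$. Both sequences sum to $1$. The ratio $b_k/c_k$ increases, being multiplied by $(2k+1)/(2k)$ at each step. Thus $c_k-b_k$ changes sign once, from positive to negative. As $x^{2k}$ is nonincreasing in $k$, we get $\sum(c_k-b_k)x^{2k}\ge0$, which is the inequality.

Now induct on $m$, the case $m=1$ being trivial. Choose $k^*$ with $n_{k^*}$ maximal. Reassign to $k^*$, one at a time, every pair with $s<k^*\le t$. By concavity, this does not increase $\sum\sqrt{n_k}$.

Suppose $u$ integers of the block are below $k^*$, and put $v=m-u$. Then $k^*$ holds exactly $uv$ pairs, and the other pairs form separate instances of sizes $u,v\ge1$. The sum is therefore at least

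$$\sqrt{uv}+\frac u2\log_2u+\frac v2\log_2v=\frac m2\log_2m+\sqrt{uv}-\frac m2H\Big(\frac um\Big)\ge\frac m2\log_2m.\qquad\square$$

**Proof of Theorem 5.4**

*Part (i).* Let $a=(a_1,\dots,a_K)$ and $f(t)=ta$ for $0\le t\le\tau$, so that $l=\gamma\tau$. The $a_i$ are positive and strictly decreasing. Hence an edge vector $u$ with $n$ nonzero entries satisfies

$$\langle a,u\rangle\le a_1+\dots+a_n=\|u\|_2, \tag{9}$$

with equality only for $u=e_1+\dots+e_n$, where the $e_i$ are the coordinate vectors. Since $\|a\|_1=\sqrt K$, the edges of any grid path joining the endpoints of $f$ satisfy

$$\sum_u\langle a,u\rangle\ge\gamma l-2\sqrt K. \tag{10}$$

Letting $\tau\to\infty$ gives $\sigma_K(\rho)\ge\gamma$. The upper bound is Theorem 5.3(i).

*Part (ii).* The upper bound follows from Theorem 5.3(i) and (2). For the lower bound, assume $K\ge4$. Set $m=\lfloor\sqrt K\rfloor$ and $w=2\rho-1$. Fix $\eta>0$ and an integer $N$ such that $m$ divides $N+1$.

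The first coordinate will serve as a clock. Label $m(m-1)/2\le K-1$ other coordinates by the pairs $(T,r)$ with $1\le T<m$ and $0\le r<T$, and keep the remaining coordinates zero. Define $y_0,\dots,y_N\in\mathbb R^{K-1}$ by letting coordinate $(T,r)$ of $y_k$ be the triangular wave with values

$$1-\rho-\eta\ \text{ at }k\equiv r\pmod{2T},\qquad \rho+\eta\ \text{ at }k\equiv r+T\pmod{2T}.$$

It changes by $(w+2\eta)/T$ in absolute value at each step. There are $T$ coordinates for each $T$, so

$$\|y_k-y_{k-1}\|_2^2\le(w+2\eta)^2(1+\ln m).$$

Let $f(t)=(t,y(t))$ on $[-1,3N+1]$, where $y(t)=y_k$ on $[3k-1,3k+1]$ and $y$ is linear in between. Then

$$l\le(N+1)\Big(3+(w+2\eta)\sqrt{1+\ln m}\Big). \tag{11}$$

Consider any grid path in $C(f,\rho)$ joining the endpoints of $f$. Its first coordinate changes by at most one per edge. Hence it has a first node $z_k$ with first coordinate $3k$ for each $k=0,\dots,N$, and these nodes occur in order. Since $\rho\le1$, the other coordinates of $z_k$ are within $\rho$ of those of $y_k$. By integrality, coordinate $(T,r)$ of $z_k$ is at most $0$ at each minimum of its wave and at least $1$ at each maximum.

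Divide $\{0,\dots,N\}$ into blocks of $m$ consecutive integers. For $s<t$ in one block, put $T=t-s$ and $r=s\bmod T$. The wave $(T,r)$ has opposite extrema at $s$ and $t$. This coordinate therefore differs between $z_{k-1}$ and $z_k$ for some $k\in(s,t]$, and we assign the pair to that $k$.

Distinct pairs using the same coordinate have disjoint intervals $(s,t]$. So the $n_k$ pairs assigned to $k$ use distinct coordinates, and $\|z_k-z_{k-1}\|_2\ge\sqrt{n_k}$. By Lemma B.5 in each block, the grid path has length at least $\frac{N+1}2\log_2m$.

Compare this with (11), and let $N\to\infty$ and then $\eta\to0$. Since $\ln m=\frac12\ln K+O(1)$,

$$\sigma_K(\rho)\ge\frac{\log_2m}{2\big(3+w\sqrt{1+\ln m}\big)}=\frac{\sqrt{\ln K}}{2\sqrt2\,w\ln2}-O_\rho(1).$$

*Part (iii).* Equality for large $\rho$ follows from part (i) and Theorem 5.3(ii). If $\rho<\frac12$, a segment with constant second coordinate $\frac12$ has no node in $C(f,\rho)$, so the stretch is infinite.

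Now suppose $\sigma_K(\rho)=\gamma$. We must show $\rho\ge c\ln K$. Since $\rho\ge\frac12$, we may assume $K\ge8$. We use the following theorem of Schmidt (1972): there is an absolute constant $c_0>0$ such that all $x_1,\dots,x_M\in[0,1)$ satisfy

$$\max_{\nu\le M}\ \sup_{0\le\theta\le1}\big|\#\{k\le\nu:x_k<\theta\}-\nu\theta\big|\ge c_0\ln M. \tag{12}$$

Take $f(t)=ta$ as in part (i), and call an edge *aligned* if equality holds in (9). There are finitely many edge vectors, so every other edge has $\|u\|_2-\langle a,u\rangle\ge\mu$ for some $\mu=\mu(K)>0$.

For each $\eta>0$ there is a constant $B$ such that, for every $\tau$, some grid path in $C(f,\rho)$ joins the endpoints with length at most $(\gamma+\eta)l+B$. By (10), at most $(\eta\gamma\tau+B+2\sqrt K)/\mu$ of its edges are not aligned. It has at least $\tau-2$ edges, because $a_1=1$. Taking $\eta$ small and then $\tau$ large produces arbitrarily long runs of consecutive aligned edges.

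In such a run, let the $k$-th edge be $e_1+\dots+e_{n_k}$, and put $N_i(j)=\#\{k\le j:n_k\ge i\}$. Every node $z\in C(f,\rho)$ satisfies $|z_i-a_iz_1|\le2\rho$. Comparing the nodes at the start of the run and after $j$ steps gives

$$|N_i(j)-a_ij|\le4\rho. \tag{13}$$

Let $b=\lceil K/2\rceil$ and $\theta_i=(a_i-a_K)/(a_b-a_K)$ for $b\le i\le K$. These numbers decrease from $1$ to $0$. We have $a_i-a_{i+1}=\frac14\xi^{-3/2}$ for some $\xi\in(i-1,i+1)$. Hence the $\lfloor K/2\rfloor$ gaps between consecutive $\theta_i$ agree up to an absolute factor, and each is at most $C/K$ for an absolute constant $C$.

Retain only the steps with $b\le n_k<K$, and record for each the point $\theta_{n_k+1}\in[0,1)$. Among the first $j$ steps, the number retained is $\nu=N_b(j)-N_K(j)$. Of their points, exactly $N_i(j)-N_K(j)$ lie below $\theta_i$. Since $a_i=\theta_ia_b+(1-\theta_i)a_K$, inequality (13) gives

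$$|N_i(j)-N_K(j)-\theta_i\nu|=|N_i(j)-\theta_iN_b(j)-(1-\theta_i)N_K(j)|\le8\rho.$$

By (13), a sufficiently long run retains at least $K$ steps. For $\nu\le K$, comparing an arbitrary $\theta$ with the two adjacent $\theta_i$ bounds the discrepancy of the first $\nu$ points by $8\rho+C$. Applying (12) with $M=K$ and using $\rho\ge\frac12$,

$$c_0\ln K\le8\rho+C\le(8+2C)\rho.\qquad\square$$

**Proof of Corollary 5.5**

Apply Lemma B.2 with $\rho=1$ to each arc at its own scale. The resulting walks have total length at most $\kappa\gamma l$. Each end of a walk is a corner of every closed cell at that scale containing the corresponding end of the arc.

At a junction of two arcs, choose a cell of the finer grid containing the junction, together with its parent cell in the coarser grid. Each of these cells lies in the set $C(f^j,\delta_j)$ of the arc at its scale, and the two share a corner. The two walks can therefore be joined through this corner by at most two graph edges in $\mathcal F$, of total length at most $(\delta_j+\delta_{j+1})\sqrt K$. The end links add at most $(\delta_1+\delta_m)\sqrt K$. Summing proves the bound. □
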